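# CT-IC on trees: an approximation scheme for time-restricted influence maximization and nearly matching lower bounds under ETH

Claude

*Autonomous unpublished manuscript*

**Keywords:** Influence maximization; Viral marketing; Time restriction; Approximation scheme; Exponential Time Hypothesis

## Abstract

The CT-IC model of Kim, Lee and Yu adds repeated activation trials and a deadline $T$ to the Independent Cascade (IC) model. Its authors give a $(1-1/e)$-approximation for seed selection and compute influence spread exactly on arborescences. This paper studies how far the ratio $1-1/e$ can be improved on trees.

For an $n$-node tree with explicitly listed trial probabilities, we find a $(1-\varepsilon)$-approximate seed set in time $n^{O(\sqrt{\log(1/\varepsilon)/\varepsilon})}$, up to a polynomial in the input size. Another parameter choice gives time $\min\{2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))},(1/\varepsilon)^{O(T)}\}$, again up to a polynomial.

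We then prove lower bounds on arborescences. Under the Exponential Time Hypothesis (ETH), the exponent $\varepsilon^{-1/2}$ is optimal up to polylogarithmic factors, and the exponent $T$ is optimal up to a factor $\log T$. When $T$ is part of the input, no fully polynomial approximation scheme exists unless P = NP, although the IC model has one.

## 1. Introduction

In viral marketing, a company gives a product to $k$ people and relies on their recommendations to reach others. The *influence maximization problem* asks for the $k$ *seeds* that maximize *influence spread*, the expected number of people reached [2]. Real campaigns have an end date, and a recommendation may be repeated several times before it works. Kim, Lee and Yu [1] captured both effects in the *Continuously activated and Time-restricted IC (CT-IC) model*.

They proved that the greedy algorithm has ratio $1-1/e$ in this model. On general graphs, a larger constant ratio would imply P = NP, because the problem contains maximum coverage [3]. They also showed that spread can be computed exactly on an *arborescence*, a tree whose edges all point toward a root. This leaves open how well seeds can be *selected* on such graphs.

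For the IC model, trees admit a fully polynomial-time approximation scheme (FPTAS) [4,6]. Since exact evaluation carries over from IC to CT-IC, one might expect the FPTAS to carry over too. We show that it does not unless P = NP, and we determine the cost of accuracy almost exactly under ETH.

We first give a deterministic approximation scheme for trees whose edges may point in either or both directions. With trial probabilities listed explicitly, its running time is

$$n^{O(j)}\cdot 2^{O(\log^2(1/\varepsilon)/(j\varepsilon))}$$

times a polynomial in the input size, for any chosen integer $1\le j\le 1/\varepsilon$. Balancing the two factors gives an exponent of about $\varepsilon^{-1/2}$. The main observation is that the timing of activation at one node is never worth more than one seed, since that node could itself be seeded. Timing information can therefore be rounded coarsely, provided it is rounded only once per $j$ seeds.

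We then prove that this exponent is nearly optimal under ETH. The lower bound holds on arborescences, for every fixed rational decay factor below 1. It uses the fact that, under a deadline, a seed can cover a prescribed interval of a long path. This lets $O(m)$ seeds check the $m$ clauses of a formula, with a relative gap in spread of order $1/m^2$. The same construction shows that the running time $(1/\varepsilon)^{O(T)}$, which our scheme also achieves, has a nearly optimal exponent.

Section 2 reviews related work. Section 3 defines the problem and derives the properties we need. Section 4 presents the algorithm, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Related work

**Time-restricted diffusion models.** Besides CT-IC [1], Chen et al. [8] studied IC with meeting events, and Liu et al. [9] studied a latency-aware IC model. These works give the greedy guarantee and scalable heuristics. All three models assign independent delays to edges, which is all that our algorithm needs. All three also contain single-trial IC with a deadline, for which our lower bounds hold.

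**Influence maximization on trees.** Bharathi et al. [4] gave an FPTAS for the IC model on trees. Lu et al. [5] proved that exact optimization is NP-hard on arborescences. Liu and Tao [6] recently gave an FPTAS for in-arborescences and an exact algorithm for out-arborescences. Požar [7] implemented the exact greedy algorithm on graphs of bounded treewidth. These results have no deadline. Cicalese et al. [10] solved a time-restricted problem on trees, but for deterministic thresholds. We know of no earlier approximation scheme for CT-IC on trees, and no earlier result excluding an FPTAS.

**Techniques.** Keeping one partial solution per rounded state goes back to Ibarra and Kim [11]. Multiplicative rounding of monotone functions is used in dynamic programming by Halman et al. [12]. Our reduction starts from the classical encoding of satisfiability as set packing [13] and uses Dinur's PCP theorem [14]. What we add is the charging of rounding errors to the price of a seed, and the arborescence of Section 5.

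## 3. CT-IC model on trees

This section explains the difficulty caused by a deadline (Section 3.1), defines the problem (Section 3.2), and proves two properties of influence spread (Section 3.3).

### 3.1. Motivation

In the IC model, a subtree of an arborescence affects the remaining nodes through one number, the probability that its root becomes active. Under a deadline, the whole distribution of the activation time matters. A late but certain activation is better for nearby nodes, while an early but uncertain one is better for distant nodes. Which is preferable depends on the nodes that other seeds already cover. A dynamic program must therefore store functions of time, and the question is how precisely.

### 3.2. Problem definition

A *tree network* is a directed graph $G=(V,E)$ with $n\ge2$ nodes whose underlying undirected graph is a tree. Seeds are active at time 0. A node $u$ activated at time $t_u$ tries to activate each inactive out-neighbor $v$ at every time $t\ge t_u$. The trial succeeds with probability $pp_{t-t_u}(u,v)$, and then $v$ is active from time $t+1$. Here

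$$pp_t(u,v)=pp_0(u,v)f_{uv}(t),$$

where $f_{uv}$ is non-increasing and $f_{uv}(0)=1$. The choice made in [1] is exponential decay, which we write as $f_{uv}(t)=\beta^t$. The case $\beta=0$ allows a single trial.

The input consists of $G$, $k\le n$, $T\ge 1$, and the rational numbers $pp_t(e)$ for all $e\in E$ and $0\le t<T$. The notation $O^*$ hides a fixed polynomial in the input size. Logarithms are to base 2.

As shown in [1], the process is equivalent to drawing independent delays $h(e)$ with

$$\Pr[h(e)=t]=pp_{t-1}(e)\prod_{i=0}^{t-2}(1-pp_i(e)).$$

Delays above $T$, and delays of absent edges, are set to $\infty$. Let $d(u,z)$ be the total delay on the path from $u$ to $z$. Put $d(S,z)=\min_{u\in S}d(u,z)$, with $d(\emptyset,z)=\infty$. Then

$$\sigma(S)=\sum_z\Pr[d(S,z)\le T],\qquad \mathrm{OPT}=\max_{|S|=k}\sigma(S).$$

The function $\sigma$ is an expectation of coverage functions, so it is monotone and submodular.

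**Making the tree binary.** For Sections 3 and 4, root the tree arbitrarily. Replace each node with $c>2$ children by a path consisting of that node and $c-1$ copies, each carrying one child. The edges of this path have delay 0 in both directions. Copies do not count toward spread, so *all sums over $z$ range over original nodes*. Seeding a copy is equivalent to seeding its original, so OPT is unchanged. The new tree has at most $2n$ nodes, each with at most two children.

**Exact evaluation.** To compute $\Pr[d(S,z)>t]$, orient the tree toward $z$. Let $g_u(t)$ be the probability that no seed in the branch ending at $u$ reaches $u$ by time $t$. For a seed, $g_u=0$. Otherwise

$$g_u(t)=\prod_{u'\to u}\Big(1-\sum_{i=0}^{t}\Pr[h(u',u)=i]\,\big(1-g_{u'}(t-i)\big)\Big). \tag{1}$$

This is the recursion of [1, Lemma 2]. A seed that starts at time $t_0$ is handled by setting $g_u(t)=0$ for $t\ge t_0$. All numbers have polynomial length, since they are multilinear in the delay distributions of the edges.

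### 3.3. Properties of influence spread

The first property says that extra seeds can be borrowed at a fixed price.

**Lemma 1.** *Let $\lambda\ge \mathrm{OPT}/k$ and $|S|\ge k$. Repeatedly deleting a seed whose removal costs least gives a set of $k$ seeds with spread at least*

$$\Phi(S)=\sigma(S)-\lambda(|S|-k).$$

**Proof.** By submodularity, the removal costs of the seeds in a set sum to at most its spread. Hence a cheapest deletion does not decrease the spread per seed, and the final spread is at least $k\sigma(S)/|S|$. In particular, $\sigma(S)/|S|\le \mathrm{OPT}/k\le\lambda$. Therefore

$$\frac{k\sigma(S)}{|S|}=\sigma(S)-(|S|-k)\frac{\sigma(S)}{|S|}\ge\Phi(S).\qquad\square$$

The second property describes how the two sides of a node interact. Fix a node $v$, and let $D_v$ consist of $v$ and its descendants. For $X\subseteq D_v$ and $Y\subseteq V\setminus D_v$, define

$$
\begin{aligned}
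a(X)&=\sum_{z\in D_v}\Pr[d(X\cup\{v\},z)\le T],\\
c(Y)&=\sum_{z\notin D_v}\Pr[d(Y\cup\{v\},z)\le T],\\
\psi_X(t)&=\sum_{z\in D_v}\Pr[d(X,z)>T,\ T-t<d(v,z)\le T] &&(0\le t\le T+1),\\
x_X(t)&=\Pr[d(X,v)>t] &&(0\le t\le T),\\
w_Y(t)&=\sum_{z\notin D_v}\Pr[d(Y,z)>T,\ d(v,z)=T-t] &&(0\le t\le T).
\end{aligned}
$$

Set $x_X(T+1)=w_Y(T+1)=0$. The function $x_X$ is non-increasing and $\psi_X$ is non-decreasing. The value $\psi_X(t)$ is the loss inside $D_v$ when an additional seed at $v$ starts at time $t$ instead of 0. Thus $a(X)$, $x_X$ and $\psi_X$ can all be computed by Eq. (1).

**Lemma 2.** *Let $\Delta(X,Y)=\sigma(X\cup Y\cup\{v\})-\sigma(X\cup Y)$ and $\tau_Y=\min\{d(Y,v),T+1\}$. Then*

$$\sigma(X\cup Y)=a(X)+c(Y)-\Delta(X,Y), \tag{2}$$

$$\Delta(X,Y)=\mathbb E[\psi_X(\tau_Y)]+\sum_t w_Y(t)\,x_X(t). \tag{3}$$

**Proof.** Every path between the two sides contains $v$. Hence $\sigma(X\cup Y\cup\{v\})=a(X)+c(Y)$, which gives Eq. (2).

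Seeding $v$ gains a node $z\in D_v$ exactly when $d(X,z)>T$ and $T-\tau_Y<d(v,z)\le T$. It gains a node $z\notin D_v$ exactly when $d(Y,z)>T$, $d(v,z)=T-t$ and $d(X,v)>t$ for some $0\le t\le T$. Distances within $D_v$ and distances within $(V\setminus D_v)\cup\{v\}$ use disjoint sets of edges, so they are independent. Summing over $z$ gives Eq. (3). □

## 4. Influence maximization algorithm

The algorithm seeds a few nodes in advance, and then runs a dynamic program over rounded versions of $x_X$ and $\psi_X$. Fix a rational $0<\varepsilon\le1/2$ and an integer $1\le j\le1/\varepsilon$. Let $S_g$ be the greedy solution, which has spread at least $(1-1/e)\mathrm{OPT}$ [1,2]. Put

$$\lambda=2\sigma(S_g)/k,\qquad \delta=j\varepsilon,\qquad \eta=\delta\lambda.$$

Then $\mathrm{OPT}\le k\lambda\le2\,\mathrm{OPT}$ and $\varepsilon\le\delta\le1$.

**Removing large influences.** We first bound what a single node can add.

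**Lemma 3.** *In polynomial time one can find a set $H$ with $|H|\le\varepsilon k$ and the following property. Every $v\notin H$, as the only seed, activates in expectation at most $\lambda/\varepsilon$ nodes of its component $C(v)$ in the tree with $H$ deleted.*

**Proof.** Visit the nodes bottom-up. At $v$, let $C$ be $D_v$ minus the subtrees of the nodes already in $H$. Add $v$ to $H$ if some node of $C$, called a witness, activates in expectation more than $\lambda/\varepsilon$ nodes of $C$. Each final component is the set $C$ examined at its top node, so it has no witness.

The sets $C$ belonging to different nodes of $H$ are disjoint. If $|H|>\varepsilon k$, then $\min\{|H|,k\}$ of their witnesses have spread greater than $k\lambda\ge \mathrm{OPT}$, a contradiction. □

**Signatures.** Fix $v\notin H$. For $0\le t\le T$, let

$$\rho(t)=\sum_{z\in C(v)}\Pr[d(v,z)=T-t].$$

By Lemma 3, $\sum_t\rho(t)\le\lambda/\varepsilon$. Partition $\{0,\dots,T+1\}$ into the maximal intervals on which $\lfloor\eta^{-1}\sum_{i<t}\rho(i)\rfloor$ is constant. There are at most $1+1/(\varepsilon\delta)$ intervals. Write $\hat t$ for the last point of the interval containing $t$. In each interval, the points other than the last have total $\rho$-mass below $\eta$.

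The *signature* of $X\subseteq D_v$ lists, for the last point $\hat t$ of each interval, the two integers

$$\Big\lfloor\log_{1+\delta}\Big(1+\frac{x_X(\hat t)}{\varepsilon\delta}\Big)\Big\rfloor,\qquad \Big\lfloor\log_{1+\delta}\Big(1+\frac{\psi_X(\hat t)}{\eta}\Big)\Big\rfloor.$$

For $v\in H$, all sets have the same signature.

**Lemma 4.** *The sets $X$ with $H\cap D_v\subseteq X\subseteq D_v$ have at most*

$$Q=\min\big\{2^{O(\log^2(1/\varepsilon)/\delta)},\ (1/\varepsilon)^{O(T)}\big\}$$

*different signatures. If two such sets $X,X'$ have the same signature and $H\setminus D_v\subseteq Y\subseteq V\setminus D_v$, then*

$$\Delta(X',Y)\le(1+\delta)\Delta(X,Y)+5\eta.$$

**Proof.** If $v\in H$, both values of $\Delta$ are 0. Assume $v\notin H$.

If $z\notin C(v)$, the path from $v$ to $z$ contains a node of $H$ on the same side as $z$. That seed reaches $z$ in time whenever $v$ does. So only nodes of $C(v)$ contribute to $w_Y$ and $\psi_X$, and

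$$w_Y(t)\le\rho(t),\qquad 0\le\psi_X(t+1)-\psi_X(t)\le\rho(t). \tag{4}$$

Since $\psi_X(0)=0$, we get $\psi_X\le\lambda/\varepsilon$. A signature therefore consists of two monotone sequences. Each has length at most $\min\{\varepsilon^{-2}+1,\,T+2\}$ and takes values in a fixed set of $O(\log(1/\varepsilon)/\delta)$ integers. Describing a monotone sequence by the multiplicity of each value gives the first bound on $Q$. Listing its entries gives the second.

Equal signatures imply

$$x_{X'}(\hat t)\le(1+\delta)x_X(\hat t)+\varepsilon\delta^2,\qquad \psi_{X'}(\hat t)\le(1+\delta)\psi_X(\hat t)+\delta\eta.$$

By Eq. (4), $\psi_X(\hat t)\le\psi_X(t)+\eta$. Hence, for every $t$,

$$\psi_{X'}(t)\le\psi_{X'}(\hat t)\le(1+\delta)\psi_X(t)+3\eta.$$

In each interval, the points other than the last have $w_Y$-mass below $\eta$. Also, the decreases of $x_{X'}$ over all intervals sum to at most 1. Using $x_X(\hat t)\le x_X(t)$ and $\sum_t w_Y(t)\le\lambda/\varepsilon$, we obtain

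$$\sum_t w_Y(t)x_{X'}(t)\le\eta+\sum_t w_Y(t)x_{X'}(\hat t)\le(1+\delta)\sum_t w_Y(t)x_X(t)+2\eta.$$

Substituting both estimates into Eq. (3) completes the proof. □

**The dynamic program.** A candidate at $v$ combines at most two stored solutions from anywhere below $v$ with at most $2j$ new seeds. This lets a solution pass through most nodes without being rounded.

**Algorithm 1.** CT-Tree$(G,k,T,\varepsilon,j)$.

1. Compute $\lambda$ and $H$.
2. For each node $v$ in bottom-up order:
   - Let $\mathcal C_v$ contain all sets $(H\cap D_v)\cup Z\cup X_1\cup X_2$, where $Z\subseteq D_v$, $|Z|\le2j$, and each $X_i$ is empty or belongs to $\mathcal F_u$ for some proper descendant $u$ of $v$.
   - For each size and signature occurring in $\mathcal C_v$, store in $\mathcal F_v$ one such set $X$ with largest $a(X)$.
3. Apply Lemma 1 to every set in $\mathcal C_{\mathrm{root}}$ of size at least $k$. Return the best result.

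**Theorem 1.** *For every tree network with explicitly listed trial probabilities, every $0<\varepsilon\le1/2$, and every integer $1\le j\le1/\varepsilon$, a set of $k$ seeds with spread at least $(1-\varepsilon)\mathrm{OPT}$ can be found deterministically in time*

$$O^*\Big(n^{O(j)}\cdot\min\big\{2^{O(\log^2(1/\varepsilon)/(j\varepsilon))},\ (1/\varepsilon)^{O(T)}\big\}\Big).$$

**Proof.** Let $S^*$ be an optimal set. Going bottom-up, mark $v$ if $D_v$ contains at least $j$ nodes of $S^*$ outside the subtrees of previously marked nodes. This marks at most $k/j$ nodes. Then also mark all their lowest common ancestors, which gives at most $2k/j$ marks in total.

Let $v$ be a marked node or the root. The tree is binary and the marks are closed under lowest common ancestors, so $v$ has at most two maximal marked proper descendants. Outside their subtrees, $D_v$ contains at most $2(j-1)+1=2j-1$ nodes of $S^*$.

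Start with $S=S^*\cup H$, for which $\Phi(S)\ge \mathrm{OPT}-\varepsilon k\lambda$. We process the marked nodes bottom-up and maintain three conditions:

- $H\subseteq S$ and $|S|\ge k$;
- $S\cap D_u\in\mathcal F_u$ for each maximal processed node $u$;
- outside the subtrees of processed nodes, $S$ agrees with $S^*\cup H$.

To process $v$, write $X=S\cap D_v$ and $Y=S\setminus D_v$. If $\Delta(X,Y)>\lambda$, add $v$ to $X$. This increases $\Phi$ and makes $\Delta(X,Y)=0$. In either case we now have $\Delta(X,Y)\le\lambda$, and the three conditions give $X\in\mathcal C_v$.

Replace $X$ by the set $X'\in\mathcal F_v$ with the same size and signature. The conditions are preserved. Since $a(X')\ge a(X)$, Eq. (2) and Lemma 4 show that $\Phi$ decreases by at most

$$\delta\Delta(X,Y)+5\eta\le6\delta\lambda.$$

After all marked nodes are processed, $S\in\mathcal C_{\mathrm{root}}$ and

$$\Phi(S)\ge \mathrm{OPT}-\varepsilon k\lambda-\frac{2k}{j}\cdot6j\varepsilon\lambda\ge(1-26\varepsilon)\mathrm{OPT}.$$

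By Lemma 1, the output has at least this spread. Replace copies by their originals and add arbitrary nodes if fewer than $k$ remain. Running the algorithm with $\varepsilon/26$ gives the stated ratio.

For the running time, $|\mathcal F_v|\le(2n+1)Q$, so $|\mathcal C_v|\le n^{O(j)}Q^2$. Each candidate is handled in polynomial time. □

**Time complexity.** Taking $j=1$ gives time $O^*(2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))})$. It also gives time $O^*((1/\varepsilon)^{O(T)})$, which is an FPTAS for every fixed deadline.

Now take $j=\lfloor\sqrt{\log(1/\varepsilon)/\varepsilon}\rfloor$. If $n\ge\varepsilon^{-1/2}$, then $\log(1/\varepsilon)\le2\log n$, so both factors in Theorem 1 are $n^{O(j)}$. Otherwise we can try all $2^n$ sets. In both cases the time is

$$O^*\big(n^{O(\sqrt{\log(1/\varepsilon)/\varepsilon})}\big). \tag{5}$$

## 5. Lower bounds

We now show that the exponent in Eq. (5) and the exponent $T$ are nearly optimal. We construct an arborescence for $\beta=0$ (Section 5.1) and analyze its spread (Section 5.2). We then allow repeated trials and derive the lower bounds (Section 5.3).

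### 5.1. Construction of the arborescence

Let $\varphi$ be a formula with $m\ge3$ clauses, each having one to three literals, in which every variable occurs at most $B$ times. Here $B$ is a constant. Let $0<\gamma\le1$ be rational. Call $\varphi$ *$\gamma$-unsatisfiable* if no assignment satisfies more than $(1-\gamma)m$ clauses.

**The set system.** Create one set for each occurrence of a literal. The sets of each clause share an element. Each pair of complementary occurrences shares another element. Add private elements until every set has exactly $r=B+1$ elements. Number the sets $P_1,\dots,P_M$ so that the index $u(i)\in\{1,\dots,m\}$ of the clause of $P_i$ is non-decreasing. We have $M\le3m$, and there are at most $rM$ elements.

If $\varphi$ is satisfiable, choosing a true literal in each clause gives $m$ pairwise disjoint sets. Conversely, pairwise disjoint sets give consistent literals from distinct clauses. So if $\varphi$ is $\gamma$-unsatisfiable, at most $(1-\gamma)m$ sets are pairwise disjoint.

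For an integer $L\ge1$, put

$$p=\frac{\gamma}{4r^2M},\qquad R=2ML,\qquad T=1000R.$$

All edges below have probability 1 unless another value is given.

**The trunk.** The trunk is a directed path of $R$ nodes that ends at the root. It is divided, in the direction of its edges, into blocks $1,\dots,2M$ of $L$ nodes each.

**Selectors.** A *selector* has a *stem*, which is a directed path of $T/10$ nodes. An *exit edge* leads from the end of the stem to a trunk node. The selector has several *options* $(q,\ell,b)$. Each has a probability $q\in\{1/2,1/4\}$, an integer *reach* $0\le\ell\le R$, and a rational *penalty* $0\le b\le R$.

An option is a directed path of $J=T+1-\ell$ nodes. Its last $T/10$ nodes are the stem, and its other nodes belong to it alone. Put

$$A=\frac{0.9T-b-qJ}{1-q},\qquad q'=q+(1-q)(A-\lfloor A\rfloor).$$

The first $\lfloor A\rfloor$ nodes form the *head*, and the first node is the *leaf*. The two edges following the head have probabilities $q'$ and $q/q'$. Since

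$$J-A=\frac{0.1T+1-\ell+b}{1-q},$$

between $0.13T$ and $0.21T$ nodes of the option follow the head. In particular, both random edges come before the stem.

A seed at the leaf activates in expectation exactly

$$\lfloor A\rfloor+q'+q(J-\lfloor A\rfloor-1)=0.9T-b \tag{6}$$

nodes of the selector. It activates the whole stem with probability $q$. If it also passes the exit edge, it reaches exactly $\ell$ consecutive trunk nodes by time $T$.

**Element selectors and checkers.** Put $u(0)=0$. For $0\le i\le M$, define

$$\bar s_i=r(m-u(i)),\qquad \bar\xi_i=(1-p)^{\bar s_i}.$$

Let $\kappa_0=1/2$, $\kappa_M=1$, and $\kappa_i=3/2$ for $0<i<M$. We use two kinds of selectors.

- Each element has an *element selector*. Its exit edge has probability $2p$ and enters the first trunk node. It has a *null option* $(1/2,0,0)$. For each set $P_i$ containing the element, it also has *option $i$*, given by
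$$\Big(\tfrac12,\ (2i-1)L,\ pL\sum_{i'=0}^{i-1}\kappa_{i'}\bar\xi_{i'}\Big).$$
- Each set $P_i$ has a *checker*. Its exit edge has probability 1 and enters the first node of block $2i-1$. It has a *short option* $(1/2,L,0)$ and a *long option* $(1/4,2L,(r-1)pL/4)$.

All penalties are at most $R$. Every node except the root has one outgoing edge, and the graph is an arborescence. Let $k$ be the number of selectors. Then

$$k=O(m),\qquad T=\Theta(mL),\qquad n=O(m^2L). \tag{7}$$

### 5.2. Influence spread of the construction

Call a seed set *canonical* if it consists of one leaf from each selector.

**Lemma 5.** *For $\beta=0$, some optimal seed set is canonical.*

**Proof.** Recall that $R=0.001T$. We use three estimates.

- Adding a leaf to a selector without seeds gains at least $0.9T-R=0.899T$, by Eq. (6).
- Removing a seed that is not in a head loses at most $0.21T+R$.
- If a selector has two seeds in heads, both reach the whole stem with probability at least $1/16$. So removing one of them loses at most $0.9T+R-T/160<0.895T$.

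Take an optimal set. If some selector has no seed, then there is a seed on the trunk or a selector with two seeds. By the estimates, moving a suitable seed to the empty selector increases spread, which is impossible. Hence each selector has exactly one seed. The first two estimates show that this seed lies in a head.

Suppose it lies $i$ steps after the leaf. Moving it to the leaf gains $i$ head nodes, loses no other node of the selector, and loses at most $i$ trunk nodes in every outcome. Doing this in every selector gives a canonical optimal set. □

The long option of checker $i$ pays off only when all elements of $P_i$ choose option $i$. The element penalties cancel, to first order, all other effects of these choices on the trunk. The next lemma makes this precise.

**Lemma 6.** *For $\beta=0$, there is a polynomial-time computable number $K$ such that:*

- *if $\varphi$ is $\gamma$-unsatisfiable, then $\mathrm{OPT}\le K$;*
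- *if $\varphi$ is satisfiable, then $\mathrm{OPT}\ge K+\gamma^2L/(96r^2)$.*

**Proof.** Consider a canonical set $S$. Let $y_i\le r$ be the number of elements choosing option $i$, and let $I$ be the set of checkers choosing the long option. For $0\le i\le M$, put

$$s_i=\sum_{i'>i}y_{i'},\qquad \xi_i=(1-p)^{s_i}.$$

An element choosing option $i$ reaches blocks $1,\dots,2i-1$ with probability $p$, independently of all other selectors. So the elements miss block $2i-1$ with probability $\xi_{i-1}$, and block $2i$ with probability $\xi_i$.

Only checker $i$ can also reach these two blocks. With its short option, their expected number of inactive nodes is $L(\xi_{i-1}/2+\xi_i)$. With its long option, the number is $\frac34L(\xi_{i-1}+\xi_i)$, which is smaller by $L(\xi_i-\xi_{i-1})/4$. The element penalties sum to $pL\sum_i\kappa_i\bar\xi_is_i$. Using Eq. (6), we get

$$\sigma(S)=K_0-L\sum_{i=0}^M\kappa_ie_i+\frac L4\sum_{i\in I}\theta_i, \tag{8}$$

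where

$$
\begin{aligned}
K_0&=0.9Tk+R-L\sum_{i=0}^M\kappa_i\bar\xi_i(1+p\bar s_i),\\
e_i&=\bar\xi_i\big[(1-p)^{s_i-\bar s_i}-1+p(s_i-\bar s_i)\big],\\
\theta_i&=\xi_i-\xi_{i-1}-(r-1)p.
\end{aligned}
$$

The number $K_0$ does not depend on $S$. Bernoulli's inequality holds for all integer exponents, so $e_i\ge0$. Moreover,

$$\xi_i-\xi_{i-1}=p\sum_{t=0}^{y_i-1}(1-p)^{s_i+t},$$

and each power in this sum lies in $[1-prM,1]$. Since $pr^2M=\gamma/4$,

$$\theta_i\le0\ \text{ if }y_i<r,\qquad (1-\gamma/4)p\le\theta_i\le p\ \text{ if }y_i=r. \tag{9}$$

Put $K=K_0+(1-\gamma)mpL/4$. Each element chooses one option, so the sets $P_i$ with $y_i=r$ are pairwise disjoint. If $\varphi$ is $\gamma$-unsatisfiable, Eqs. (8) and (9) give $\sigma(S)\le K$. Lemma 5 then gives $\mathrm{OPT}\le K$.

If $\varphi$ is satisfiable, take $m$ disjoint sets, one per clause. Let their elements choose the corresponding options, and let their checkers choose the long option. All other selectors choose the null or short option.

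Because the sets are ordered by clause, $s_i-\bar s_i\in\{0,r\}$ for every $i$. Hence $e_i\le r^2p^2/2$. Since $\sum_i\kappa_i=3M/2$, we have $\sum_i\kappa_ie_i\le3\gamma p/16$. Therefore

$$\sigma(S)-K\ge\frac{3\gamma pL}{16}(m-1)\ge\frac{\gamma pLm}{8}\ge\frac{\gamma^2L}{96r^2}.\qquad\square$$

### 5.3. Repeated trials and running time

With a fixed decay factor below 1, a successful trial is rarely much later than the first trial. The construction therefore tolerates continuous activation.

**Lemma 7.** *Fix a rational $0\le\beta<1$. In polynomial time one can choose rational probabilities $pp_0$ on the same arborescence with the following property. Under decay $\beta^t$, the spread of every set of $k$ seeds differs from its spread in Section 5.1 by at most $3k\big(1+\beta/(1-\beta)^2\big)$.*

**Proof.** Keep the edges of probability 1. An edge with $pp_0=\pi$ has finite delay with probability $1-\prod_{t<T}(1-\pi\beta^t)$. This polynomial increases from 0 to 1 on $[0,1]$, with derivative at most $T$. For each remaining edge, bisection finds a rational $\pi$ for which it is within $1/n$ of the edge's original probability.

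Couple the two models edge by edge, so that they disagree about whether a delay is finite with probability at most $1/n$. A seed reaches an initial segment of its path to the root, and this path has at most three random edges. Disagreements therefore change the segment by at most 3 nodes in expectation.

Without disagreement, the segment is shortened by at most the sum of $h(e)-1$ over the random edges of the path that have finite delay. Each such edge contributes at most $\sum_t t\beta^t=\beta/(1-\beta)^2$ in expectation. The active set is the union of the $k$ segments, so the bound follows. □

We use two known facts. For the second, the conversion to formulas with bounded occurrences increases size only linearly [16].

- **(F1)** Under ETH, satisfiability of formulas with $m$ clauses of at most three literals cannot be decided in time $2^{o(m)}$, even when every variable occurs a bounded number of times [15].
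- **(F2)** There are constants $B,\gamma,a>0$ and a polynomial-time map from 3SAT formulas with $N$ clauses to formulas of the kind used in Section 5.1 with $m=O(N\log^aN)$ clauses. It sends satisfiable formulas to satisfiable ones, and unsatisfiable formulas to $\gamma$-unsatisfiable ones [14].

**Theorem 2.** *Fix a rational $0\le\beta<1$. Consider deterministic algorithms that, given $\varepsilon$ and a CT-IC instance on an arborescence with decay $\beta^t$, return $k$ seeds with spread at least $(1-\varepsilon)\mathrm{OPT}$. The deadline $T$ is part of the input.*

1. *Unless P = NP, no such algorithm is an FPTAS.*
2. *There is an absolute constant $C$ such that, under ETH, no such algorithm runs in time $O^*\big(n^{O(\varepsilon^{-1/2}/\log^C(1/\varepsilon))}\big)$. In particular, time $O^*(n^{O(\varepsilon^{-c})})$ is impossible for every $c<1/2$.*
3. *If $\beta=0$, then under ETH no such algorithm runs in time $O^*\big((n/\varepsilon)^{o(T/\log T)}\big)$.*

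**Proof.** For parts 1 and 2, apply (F2), build the arborescence with $L=m^2$, and apply Lemma 7. The instance has size polynomial in $m$, and $\mathrm{OPT}\le n=O(m^4)$ by Eq. (7).

The gap in Lemma 6 is $g=\gamma^2m^2/(96r^2)$. The error in Lemma 7 is $O(m)$, which is at most $g/4$ for large $m$. Choose $\varepsilon=\Theta(m^{-2})$ with $\varepsilon n\le g/4$.

If the formula is satisfiable, the returned set has spread at least $K+g/2$. Otherwise, every set of $k$ seeds has spread at most $K+g/4$. Exact evaluation by Eq. (1) therefore decides satisfiability. An FPTAS would do this in polynomial time, which proves part 1. With $C=a+2$, the running time in part 2 would be

$$2^{O(m/\log^{a+1}m)}=2^{o(N)},$$

contradicting (F1).

For part 3, take a formula from (F1) and set $\gamma=1/m$ and $L=1$. Every unsatisfiable formula is then $\gamma$-unsatisfiable. We have $T=\Theta(m)$ and $n=O(m^2)$, and the gap in Lemma 6 is $\Omega(m^{-2})$. So a suitable $\varepsilon=\Theta(m^{-4})$ decides satisfiability. The running time would be $m^{o(m/\log m)}=2^{o(m)}$, again contradicting (F1). □

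## 6. Conclusion

On trees, the $1-1/e$ guarantee for the CT-IC model can be improved to $1-\varepsilon$ for every $\varepsilon>0$. Under ETH, the best exponent of $n$ for this task is $\varepsilon^{-1/2}$ up to polylogarithmic factors, already on arborescences, where spread is easy to evaluate. Every fixed deadline admits an FPTAS, but under ETH the exponent in the bound $(1/\varepsilon)^{O(T)}$ cannot be reduced to $o(T/\log T)$.

Two questions remain open. Among running times of the form $O^*(2^{O(\varepsilon^{-c})})$, our results place the infimum of the achievable $c$ only between $1/2$ and 1. Also, our lower bounds need decaying trials, so they do not cover the case $\beta=1$.
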